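\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{The Round Complexity of Monotone \(k\)-Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen showed that \(\frac{k}{2k-1}\) is the value-oracle threshold for
unconstrained maximization of nonnegative monotone \(k\)-submodular functions.
We study how much lower the threshold is when polynomially many queries
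must be asked in \(r\) adaptive rounds. For fixed \(r\) it is
\(\Theta(k^{-1/(r+1)})\). For every fixed ratio in \((0,\frac12)\),
\(\Theta(\log k/\log\log k)\) rounds are necessary and sufficient as \(k\) grows,
independently of the size of the ground set. At ratio \(\frac12\) the number
of rounds becomes polynomial in \(k\): it is \(\Omega(\sqrt k)\) and \(O(k^2)\).
More precisely, there is an absolute constant \(c>0\) such that, for fixed
\(k,r\) with \((r+1)^2\le ck\), reaching \(\frac12-c/(r+1)^2\) in \(r\) rounds
takes exponentially many queries.
\end{abstract}

\section{Introduction}
Fix an integer \(k\ge2\) and a set \(V\) of \(n\) elements. An \emph{assignment}
is a vector \(\x\in\{0,1,\ldots,k\}^V\), whose nonzero entries are labels from
\([k]=\{1,\ldots,k\}\). We write \(\x\preceq\y\) when \(\y\) keeps all labels of
\(\x\). If \(\x_e=0\), then \(\Delta_{e,i}f(\x)\) denotes the change in \(f\)
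caused by giving \(e\) the label \(i\). By a theorem of Ward and
\v Zivn\'y~\cite[Theorem 7]{wz}, \(f\) is \emph{monotone and \(k\)-submodular}
exactly when
\begin{equation}\label{eq:def}
 \Delta_{e,i}f(\x)\ge\Delta_{e,i}f(\y)\ge0
 \qquad(\x\preceq\y,\ \y_e=0,\ i\in[k]).
\end{equation}
All objectives below are nonnegative and satisfy~\eqref{eq:def}. An algorithm
has \emph{ratio} \(\alpha\) if, on every such objective, its output has expected
value at least \(\alpha\OPT\), where \(\OPT=\max f\).

Iwata, Tanigawa, and Yoshida~\cite{ity} achieved ratio \(k/(2k-1)\), and
Chen~\cite{chen} proved that any larger constant ratio costs exponentially many
value queries. The two results treat adaptivity very differently. The algorithm
labels one element at a time, whereas on Chen's instances a random labeling
already attains the threshold with no queries at all. This leaves room for
stronger lower bounds against parallel algorithms.

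An \emph{\(r\)-round algorithm} submits \(r\) batches of value queries and then
outputs an assignment. Each batch may depend on the random tape and on the
answers to earlier batches.

\begin{theorem}\label{thm:lower}
There is an absolute constant \(c>0\) with the following property. Fix \(k\ge2\),
\(r\ge0\), and \(\varepsilon>0\). A randomized \(r\)-round algorithm needs
\(e^{\Omega(n)}\) queries in the worst case to achieve either of the ratios
\begin{enumerate}
\item[(a)] \((r+1)/\lfloor k^{1/(r+1)}\rfloor+\varepsilon\);
\item[(b)] \(1/2-c/(r+1)^2\), provided that \((r+1)^2\le ck\).
\end{enumerate}
The constant in the exponent depends on \(k\), \(r\), and \(\varepsilon\).
\end{theorem}

Our algorithms limit how much further these bounds can go. Let \(\ell\) be the
least positive integer with \(\ell^\ell\ge k\), so that
\(\ell\sim\ln k/\ln\ln k\) as \(k\to\infty\).

\begin{theorem}\label{thm:upper}
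For \(k\ge2\), \(r\ge0\), and \(0<\varepsilon<1\), randomized algorithms with
\(\operatorname{poly}(n,k,r,1/\varepsilon)\) queries achieve
\begin{enumerate}
\item[(a)] ratio \(1/\bigl(4(r+1)\lceil k^{1/(r+1)}\rceil\bigr)\) in \(r\) rounds;
\item[(b)] ratio \(k/(2k-1)-\varepsilon\) in
\(O(\min\{k/\varepsilon,\ \ell/\varepsilon^2\})\) rounds.
\end{enumerate}
\end{theorem}

Let \(R_k(\alpha)\) be the least number of rounds in which ratio \(\alpha\) can be
achieved for all \(n\), using a number of queries polynomial in \(n\).

\begin{corollary}\label{cor:main}
As \(k\to\infty\), the following hold.
\begin{enumerate}
\item[(i)] For fixed \(r\), the supremum of the ratios achievable in \(r\) rounds
with polynomially many queries is \(\Theta(k^{-1/(r+1)})\).
\item[(ii)] For fixed \(0<\alpha<1/2\), we have
\(R_k(\alpha)=\Theta(\log k/\log\log k)\).
\item[(iii)] \(R_k(1/2)=\Omega(\sqrt k)\) and \(R_k(1/2)=O(k^2)\).
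\end{enumerate}
\end{corollary}
\begin{proof}
The two parts (a) give (i). If \(r+1\le\ln k/\ln\ln k\), then
\(k^{1/(r+1)}\ge\ln k\), so \((r+1)/\lfloor k^{1/(r+1)}\rfloor\to0\).
With Theorem~\ref{thm:upper}(b), this gives (ii). For (iii), use the two parts (b)
with \(\varepsilon=1/(4k)\).
\end{proof}

Thus coming within any fixed distance of Chen's threshold takes
\(o(\log k)\) rounds, while coming within \(O(1/k)\) of it takes
\(\Omega(\sqrt k)\). We do not determine the exponent in (iii). Nor do we improve
Chen's bound when \(r\) is much larger than \(\sqrt k\).

The main construction is the one for Theorem~\ref{thm:lower}(b). It perturbs the
quadratic limit of Chen's kernel. That kernel leaves no slack in two places:
it is linear in the correctly labeled mass, and the marginals of wrong labels
vanish as the assignment becomes full. We therefore subtract a penalty that
involves only wrong labels and is multiplied by the unassigned fraction.
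Such a penalty leaves the values of full assignments unchanged but raises the
marginals next to them. The resulting slack lets us lower the value of
every full assignment that an \(r\)-round algorithm can find.

\paragraph{Related work.}
We know of no earlier lower bounds on rounds for \(k\)-submodular maximization.
For monotone submodular functions under a cardinality constraint, Balkanski and
Singer~\cite{bs} showed that a constant ratio needs
\(\Omega(\log n/\log\log n)\) rounds and can be reached in \(O(\log n)\).
Our first kernel adapts their capped layers, and our algorithms use their idea of
filtering by marginal value. Li, Liu, and Vondr\'ak~\cite{llv} proved the bound
\(1-1/e-\Omega(\min\{1/r,\log^2n/r^3\})\) for the same problem by penalizing
differences between consecutive hidden layers. Their work is the closest
predecessor of our second kernel, which also uses the chain quadratic of
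first-order lower bounds~\cite{nesterov}.
Hidden random partitions go back to Feige, Mirrokni, and Vondr\'ak~\cite{fmv},
and Lemma~\ref{lem:smooth} iterates Vondr\'ak's smoothing
argument~\cite{vondrak}. On the algorithmic side we use the multilinear extension
of Huang, Wang, and Zhou~\cite{hwz}, the label rule and comparison argument
of~\cite{ity}, and a mistake bound in the style of
Littlestone~\cite{littlestone}.

\section{Construction and proof}
\paragraph{Overview.}
Each element will have a hidden type from a finite set \(\Omega\). A query is
summarized by its \emph{profile} \(u\), where \(u_{\omega,i}\) is the fraction of
elements of type \(\omega\) that receive label \(i\). Profiles lie in
\[
 D=\Bigl\{u\in\R_{\ge0}^{\Omega\times[k]}:
 \sum\nolimits_i u_{\omega,i}\le1\text{ for all }\omega\Bigr\}.
\]
The information available after \(t\) rounds is described by a partition
\(\mathcal P_t\) of \(\Omega\). Here \(\mathcal P_0=\{\Omega\}\), and
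\(\mathcal P_{t+1}\) refines \(\mathcal P_t\). Let \(\Pi_t\) be the orthogonal
projection that averages the rows of \(u\) within each cell of \(\mathcal P_t\).
It has nonnegative entries and maps \(D\) onto \(D_t=\{u\in D:\Pi_tu=u\}\).

An \emph{\(r\)-round kernel} is a smooth function
\(H:\R^{\Omega\times[k]}\to\R\) such that
\begin{enumerate}
\item[(K1)] \(H(0)=0\), and on \(D\) all first partial derivatives are nonnegative
and all second partial derivatives are nonpositive;
\item[(K2)] \(\Pi_{t+1}\nabla H(u)=\nabla H(u)\) whenever \(0\le t<r\) and
\(u\in D_t\).
\end{enumerate}
Its \emph{gap} is \(\max_{D_r}H/H(u^*)\), where \(u^*\) is a specified \(0/1\)
point of \(D\) with \(H(u^*)>0\). Condition (K2) says that, to first order, one
round reveals only the next partition. We construct two kernels and then show
that an \(r\)-round algorithm needs exponentially many queries to beat the gap.

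\paragraph{The kernels.}
The first kernel hides one useful label at the end of a chain of label sets.

\begin{lemma}\label{lem:nested}
Suppose \(\rho=\lfloor k^{1/(r+1)}\rfloor\ge2\). For every \(\eta>0\) there is an
\(r\)-round kernel with gap at most \((1+\eta)(r+1)/\rho\).
\end{lemma}
\begin{proof}
A type is a chain \([k]=A_0\supset A_1\supset\cdots\supset A_{r+1}\) with
\(|A_t|=\rho^{r+1-t}\) for \(t\ge1\). The partition \(\mathcal P_t\) records
\(A_1,\ldots,A_t\). Choose a smooth, concave, nondecreasing function \(\psi\) with
\(\psi(s)=s\) for \(s\le1/\rho\) and \(\psi\le(1+\eta)/\rho\). Put
\[
 s_t(u)=\frac1{|\Omega|}\sum_\omega\sum_{i\in A_t(\omega)}u_{\omega,i},
 \qquad
 H=s_{r+1}+\sum_{j=1}^r\psi(s_j-s_{j+1}).
\]
The linear forms \(s_{r+1}\) and \(s_j-s_{j+1}\) have nonnegative coefficients,
which gives (K1).

If \(u\in D_t\), averaging over \(A_{t+1}\) gives
\(s_{t+1}=s_t|A_{t+1}|/|A_t|\le1/\rho\). Hence \(\psi'(s_j-s_{j+1})=1\) for
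\(j>t\), and
\[
 \nabla H(u)=\nabla s_{t+1}
 +\sum_{j=1}^t\psi'(s_j-s_{j+1})\,\nabla(s_j-s_{j+1}).
\]
Each row of this gradient is determined by \(A_1,\ldots,A_{t+1}\), proving (K2).
On \(D_r\) we have \(H\le1/\rho+r(1+\eta)/\rho\). The point \(u^*\) that selects
the single label of \(A_{r+1}\) has value \(1\).
\end{proof}

For the second kernel, let \(\kappa>0\) be a sufficiently small absolute constant,
and set
\begin{equation}\label{eq:parameters}
 L=80(r+1),\quad \lambda=\frac{\kappa}{5L^2},\quad
 h=\lceil k/2\rceil,\quad \gamma=\frac1{h-1},\quad
 \beta=\frac{k-h}k,\quad \nu=\gamma+\frac\lambda{10}.
\end{equation}
We assume \(\gamma\le\lambda/50\), which follows from \((r+1)^2\le ck\) when \(c\)
is small enough. In particular \(\gamma\le1/2\). Also \(\beta\ge1/3\).

A type is a triple \((j,B,\sigma)\) consisting of a layer \(j\in\mathbb Z_L\), a
set \(B\subset[k]\) of \(k-h\) labels, and a correct label
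\(\sigma\in[k]\setminus B\). Layer \(j\) is \emph{exposed at level \(t\)} if its
cyclic distance from \(0\) is less than \(t\). In \(\mathcal P_t\), the types in
exposed layers are grouped according to \((j,B)\), and all remaining types form
one cell. No partition records \(\sigma\).

Let \(x_j\), \(z_j\), and \(y_j\) be the masses that \(u\) puts on \(\sigma\), on
\(B\), and on the other \(h-1\) labels, respectively, each averaged over the types
in layer \(j\). Define
\[
 m_j=x_j+y_j+z_j,\qquad b_j=x_j-\gamma y_j,\qquad \zeta_j=z_j/\beta,
\]
and let \(m,b,\zeta\) be their averages over \(j\). Put \(a=1-m\) and \(w=m-b\).
Note that \(w\) does not depend on any \(x_j\). On \(D\) we have
\(0\le w\le3/2\) and \(0\le\zeta_j\le3\).

Fix a smooth function \(\varphi\ge0\) with \(\varphi(s)=0\) for \(s\le1/40\) and
\(\varphi(s)\ge s-1/20\) for all \(s\). Let \(K(m,b)=m-m^2/2+b^2/2\). Up to a
factor \(2\), this is Chen's kernel with exponent \(2\) and no cutoff. Define
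\begin{align*}
 H_0&=\frac12K(m,b)+\frac1{2L}\sum_{j\in\mathbb Z_L}
 K\Bigl(\frac{m_j+m_{j+1}}2,\frac{b_j+b_{j+1}}2\Bigr),\\
 S&=\frac\kappa L\sum_{j\in\mathbb Z_L}(\zeta_j-\zeta_{j+1})^2
 +\lambda\zeta_0+\lambda\varphi(w-\zeta),
 \qquad T=mw^2-\frac23w^3,
\end{align*}
and finally
\begin{equation}\label{eq:kernel}
 H=H_0-aS-\frac\lambda3T+\nu m.
\end{equation}
The term \(T\) creates the gap, and \(-aS\) restores the monotonicity that \(T\)
would destroy. The copies of \(K\) on adjacent layers absorb the second
derivatives of \(S\).

\begin{lemma}\label{lem:chain}
The function~\eqref{eq:kernel} is an \(r\)-round kernel with gap at most
\(1/2-\lambda/40\).
\end{lemma}
\begin{proof}
The variables \(x_j,y_j,z_j\) are linear forms in \(u\) with nonnegative
coefficients, so it suffices to verify the signs in (K1) in these variables.
Let \(\partial\) and \(\partial'\) each denote \(L\) times the derivative with
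respect to one of them. Then \(\partial m=1\). For \(x_j,y_j,z_j\), respectively,
\[
 \partial b=1,\ -\gamma,\ 0,\qquad\qquad \partial w=0,\ 1+\gamma,\ 1.
\]
All constants implied by \(O(\cdot)\) in this proof are absolute.

\emph{First derivatives.}
We have \(|\zeta-\zeta_0|\le\sum_j|\zeta_j-\zeta_{j+1}|\). By Cauchy--Schwarz, the
first two terms of \(S\) therefore sum to at least
\[
 \frac\kappa{L^2}(\zeta-\zeta_0)^2+\lambda\zeta_0
 \ge\lambda\zeta-\frac{\lambda^2L^2}{4\kappa}
 =\lambda\zeta-\frac\lambda{20}.
\]
Adding the third term gives
\begin{equation}\label{eq:slack}
 S\ge\lambda w-\lambda/10.
\end{equation}
Next, \(\partial T=w^2+2w(m-w)\,\partial w\le3w\). Indeed, for \(\partial w=0\)
this follows from \(w\le3/2\), and for \(1\le\partial w\le3/2\) we have
\(\partial T\le2wm\,\partial w\le3w\).

Since \(-\gamma\le b\le1\), we get
\(\partial K(m,b)=1-m+b\,\partial b\ge a-\gamma\). The same estimate applies to the
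two adjacent-layer terms containing the variable. Together these contribute at
least \(-\gamma/2\), so \(\partial H_0\ge a/2-\gamma\). Finally,
\(|\partial S|=O(\kappa+\lambda L)=O(\kappa)\). Using~\eqref{eq:slack} and the
definition of \(\nu\), we obtain for small \(\kappa\)
\[
 \partial H=\partial H_0+S-a\,\partial S-\frac\lambda3\partial T+\nu
 \ge a\Bigl(\frac12-\partial S\Bigr)\ge0.
\]

\emph{Second derivatives.}
We have \(\partial\partial'K(m,b)=-1+\partial b\,\partial'b\).
If both variables are among the \(x_j\), this vanishes, as do the second
derivatives of the other copies of \(K\). Since \(S\) and \(w\) do not depend on
the \(x_j\), it follows that \(\partial\partial'H=0\).

In every other case, \(-1+\partial b\,\partial'b\le-3/4\). Let \(I=1\) if the two
variables lie in equal or adjacent layers, and \(I=0\) otherwise. Then
\[
 \partial\partial'H_0\le-\frac38-\frac{3L}{32}I,
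\]
whereas
\[
 \partial\partial'(H-H_0)
 =\partial S+\partial'S-a\,\partial\partial'S-\frac\lambda3\partial\partial'T
 =O(\kappa)+O(\kappa L)\,I.
\]
The sum is negative for small \(\kappa\). As \(H(0)=0\), this proves (K1).

\emph{The partitions.}
Let \(u\in D_t\) with \(t\le r\). The rows of \(u\) do not depend on \(\sigma\), so
\(y_j=(h-1)x_j\) and \(b_j=0\) for every \(j\). All unexposed layers have the same
\(m_j\) and satisfy \(\zeta_j=m_j\). At most \(2t\) layers are exposed, whence
\(w-\zeta=m-\zeta\le2t/L<1/40\). Thus the term containing \(\varphi\) vanishes
near \(u\).

Now use \((m_j,b_j,\zeta_j)_j\) as coordinates. At \(u\), every derivative of \(H\)
with respect to a \(b_j\) is zero, because \(K_b(m,0)=0\) and \(T_w=2w(m-w)=0\).
Hence the rows of \(\nabla H(u)\) do not depend on \(\sigma\). Suppose layer \(j\)
is unexposed at level \(t+1\). Then \(j\ne0\), and \(j-1,j,j+1\) are all unexposed
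at level \(t\). Consequently the derivative with respect to \(\zeta_j\) is zero,
and the derivative with respect to \(m_j\) is the same for all such \(j\). All
types in these layers have the same gradient row, which proves (K2).

\emph{The gap.}
Filling each row of \(u\in D_r\) with uniformly distributed mass keeps it in
\(D_r\) and does not decrease \(H\). Afterwards \(m_j=1\) and \(b_j=0\) for all
\(j\), so
\[
 \max_{D_r}H=\frac12-\frac\lambda9+\nu.
\]
The point \(u^*\) that selects \(\sigma\) has \(m_j=b_j=1\) and \(a=w=0\). Hence
\(H(u^*)=1+\nu\le2\), and
\[
 \max_{D_r}H-\frac12H(u^*)
 =-\frac\lambda9+\frac\lambda{20}+\frac\gamma2\le-\frac\lambda{20}.
\]
Dividing by \(H(u^*)\) completes the proof.
\end{proof}

\paragraph{The hidden functions.}
Exact oracle answers could leak information through second-order terms. We
remove those terms near each \(D_t\). Norms in this section are Euclidean.

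\begin{lemma}\label{lem:smooth}
Let \(H\) be an \(r\)-round kernel and let \(\xi>0\). There are \(\delta>0\) and a
smooth \(G\) satisfying (K1) such that \(|G-H|\le\xi\) on \(D\) and
\begin{equation}\label{eq:flat}
 G(u)=G(\Pi_{t+1}u)
 \qquad(0\le t<r,\ u\in D,\ \|u-\Pi_tu\|\le\delta).
\end{equation}
\end{lemma}
\begin{proof}
Start from \(G=H\) and treat \(t=0,\ldots,r-1\) in order. Before step \(t\), the
current \(G\) satisfies (K1), satisfies (K2) at levels at least \(t\), and
satisfies~\eqref{eq:flat} with some positive radius at levels below \(t\).

Write \(s(u)=\|u-\Pi_tu\|\) and \(E(u)=G(\Pi_{t+1}u)-G(u)\). On \(D_t\) we have
\(E=0\), and also \(\nabla E=0\) by (K2). Taylor expansion at \(\Pi_tu\) gives
\(E=O(s^2)\) and \(\nabla E=O(s)\) on \(D\). Here and below, constants may depend
on the current \(G\) and on the dimension.

Fix a smooth \(\chi_0:\R\to[0,1]\) equal to \(0\) on \((-\infty,1/2]\) and to \(1\)
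on \([1,\infty)\). For small \(\delta_t>0\), put \(\eta=1/\ln(1/\delta_t)\) and
\(\chi(u)=\chi_0(\ln s(u)/\ln\delta_t)\), with \(\chi=1\) when \(s=0\). Then
\(\chi=1\) for \(s\le\delta_t\) and \(\chi=0\) for \(s\ge\sqrt{\delta_t}\). Moreover,
\(\nabla\chi=O(\eta/s)\) and \(\nabla^2\chi=O(\eta/s^2)\). Let \(m(u)\) be the
average row sum, and define
\[
 \widetilde G=G+\chi E+C\eta\,(3m-m^2).
\]
Both \(G\) and \(G\circ\Pi_{t+1}\) satisfy (K1). Each first or second derivative
of \(G+\chi E\) is a convex combination of the corresponding derivatives of these
two functions, plus an error \(O(\eta)\). The first derivatives of \(3m-m^2\) are
at least \(1/|\Omega|\), and its second derivatives equal \(-2/|\Omega|^2\).
Thus \(\widetilde G\) satisfies (K1) for a suitable \(C\) independent of
\(\delta_t\). Also \(|\widetilde G-G|=O(\delta_t+\eta)\), which is at most
\(\xi/r\) when \(\delta_t\) is small.

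By construction, \(\widetilde G\) satisfies~\eqref{eq:flat} at level \(t\) with
radius \(\delta_t\). Consider an earlier level \(t'<t\). Applying \(\Pi_{t+1}\)
preserves \(\Pi_{t'+1}u\) and does not increase \(\|u-\Pi_{t'}u\|\). Hence \(E=0\)
throughout the neighborhood already treated at level \(t'\). Since every
projection preserves \(m\), property~\eqref{eq:flat} persists there.

Finally, let \(t<t'<r\) and \(u\in D_{t'}\). The gradient \(\nabla\widetilde G(u)\)
is a linear combination of \(\nabla G(u)\), \(\Pi_{t+1}\nabla G(\Pi_{t+1}u)\),
\(u-\Pi_tu\), and \(\nabla m\). Each of these is fixed by \(\Pi_{t'+1}\), so (K2)
persists at level \(t'\). Replace \(G\) by \(\widetilde G\) and continue. At the
end, take \(\delta\) no larger than any \(\delta_t\).
\end{proof}

Take \(G\) and \(\delta\) from the lemma. Decrease \(\delta\), if necessary, so that
\(G\) changes by at most \(\xi\) between points of \(D\) at distance at most
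\(\delta\). We may assume that \(|\Omega|\) divides \(n\), since the objective can
ignore leftover elements. Choose \(\tau:V\to\Omega\) uniformly among the maps that
use every type equally often. Let \(u_\tau(\x)\) be the profile of \(\x\), and set
\[
 f_\tau(\x)=G(u_\tau(\x)).
\]
Labeling one more element increases a single coordinate of the profile by
\(|\Omega|/n\). Integrating (K1) along that coordinate gives~\eqref{eq:def}.
Furthermore, \(f_\tau\ge0\) and \(\OPT(f_\tau)\ge H(u^*)-\xi\).

\paragraph{Indistinguishability and the value gap.}
Consider an \(r\)-round algorithm with a budget of \(Q\) queries, and fix its
random tape. Let \(\tau_t\) map each element \(e\) to the cell of \(\mathcal P_t\)
containing \(\tau(e)\). Observe that \(\x\) and \(\tau_t\) determine
\(\Pi_tu_\tau(\x)\).

Simulate the algorithm by answering each query \(\x\) of round \(t+1\) with
\(G(\Pi_{t+1}u_\tau(\x))\). By induction, the queries of round \(t+1\) in this
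simulation are functions of \(\tau_t\), and the output is a function of \(\tau_r\).
Given \(\tau_t\), the elements of type \(\omega\) form a uniform subset, of size
\(n/|\Omega|\), of the elements in the cell of \(\omega\). For any \(\x\) determined
by \(\tau_t\), apply Hoeffding's bound for sampling without
replacement~\cite{hoeffding} to each of the \(k|\Omega|\) coordinates. This gives
\[
 \Prob\bigl[\|u_\tau(\x)-\Pi_tu_\tau(\x)\|>\delta\bigr]
 \le p_n:=2k|\Omega|\exp\Bigl(-\frac{2\delta^2n}{k|\Omega|^2}\Bigr).
\]
With probability at least \(1-(Q+1)p_n\), no simulated query has such a deviation,
and neither does the output. In that event~\eqref{eq:flat} shows that all
simulated answers are true values of \(f_\tau\), so the simulation is the actual
run. Its output has a profile within distance \(\delta\) of \(D_r\). Averaging over
\(\tau\) and the tape,
\[
 \E[f_\tau(\mathrm{output})]\le\max_{D_r}H+2\xi+(Q+1)\,p_n\max_DG.
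\]
Since \(\xi\) is arbitrary, any ratio that exceeds the gap by a fixed positive
amount forces \(Q=e^{\Omega(n)}\). Lemma~\ref{lem:nested} now gives
Theorem~\ref{thm:lower}(a); when \(\rho=1\), the stated ratio exceeds \(1\) and
there is nothing to prove. Lemma~\ref{lem:chain} gives part (b), once \(c\) is also
small enough that \(c/(r+1)^2\le\lambda/80\). \qed

\section{Algorithms}
\paragraph{Overview.}
A fractional assignment is a vector \(x\in\R_{\ge0}^{V\times[k]}\) with row sums
at most \(1\). It has \emph{mass} \(s\) if all row sums equal \(s\). The multilinear
extension \(F(x)\) is the expected value of \(f\) when each element \(e\)
independently receives label \(i\) with probability \(x_{e,i}\). Sampling in this
way rounds \(x\) without further queries. Each partial derivative of \(F\) is an
expected marginal, so \(\nabla F\) is nonnegative and coordinatewise
nonincreasing; see~\cite{hwz} or~\cite[Lemma 1]{aggarwal}. In particular, \(F\) is
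concave along nonnegative directions, and
\begin{equation}\label{eq:gain}
 \ip{\nabla F(x+v)}v\le F(x+v)-F(x)\le\ip{\nabla F(x)}v\qquad(v\ge0).
\end{equation}
Let \(o\) be the \(0/1\) vector of an optimal assignment that labels every element,
and let \(o(e)\) be the label of \(e\). For \(x\) of mass \(s\), put
\(W(x)=F(x+(1-s)o)\).

Values and marginals of \(f\) lie in \([0,\OPT]\). For any inverse-polynomial
\(\xi\), one batch of polynomially many samples therefore estimates \(F\) and
\(\nabla F\) at polynomially many points, within \(\xi\OPT\) in every coordinate,
with failure probability at most \(\xi\). Our rules are applied to these estimates.
They are analyzed through inequalities valid for arbitrary nonnegative input
vectors, and substituting the true values in those inequalities costs
\(O(n\xi)\OPT\) per round. We choose \(\xi\) so that the total is negligible, and
omit these terms.

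\paragraph{A prescribed number of rounds.}
Put \(\rho=\lceil k^{1/(r+1)}\rceil\) and \(\mu=1/(2r+2)\). Start with \(x^0=0\) and
\(A_e^0=[k]\). For \(t=1,\ldots,r+1\), obtain \(x^t\) by adding mass \(\mu\) to each
row \(e\), spread uniformly on \(A_e^{t-1}\). For \(t\le r\), use one round to compute
\(\nabla F(x^t)\), and let \(A_e^t\) consist of the
\(\lceil|A_e^{t-1}|/\rho\rceil\) labels of \(A_e^{t-1}\) with the largest
derivatives. Output \(x=x^{r+1}\).

Write \(g=\nabla F(x)\) and fix \(e\). For some \(t\le r+1\), the average of row
\(e\) of \(\nabla F(x^t)\) over \(A_e^{t-1}\) is at least \(g_{e,o(e)}/\rho\).
If \(o(e)\) is ever discarded, take the step at which this happens. Otherwise take
\(t=r+1\) and use \(|A_e^r|\le\rho\). Summing~\eqref{eq:gain} over the steps gives
\(F(x)\ge(\mu/\rho)\ip go\). Hence
\[
 \OPT\le2F(o/2)\le2F(x+o/2)\le2F(x)+\ip go\le\bigl(2+2(r+1)\rho\bigr)F(x).
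\]
The last factor is at most \(3(r+1)\rho\), which proves
Theorem~\ref{thm:upper}(a).

\paragraph{Approaching one half.}
Fix an integer \(N\ge9\), and put \(\mu=1/N\) and \(M=\ell N\). The next lemma gives
one step of a greedy algorithm. Each of its queries adds a trial mass \(\mu\), of
which only the best \(1/M\) fraction is kept.

\begin{lemma}\label{lem:step}
Let \(x\) have mass \(1-j\mu\), where \(9\le j\le N\). In \(M+1\) rounds one can find
\(x'\ge x\) of mass \(1-(j-1)\mu\) with
\[
 F(x')-F(x)\ge\Bigl(1-\frac4j\Bigr)\frac{W(x)-F(x)}j.
\]
\end{lemma}
\begin{proof}
Start with \(v^0=0\), and let every row of \(p^1\) be the uniform distribution.
In round \(t=1,\ldots,M\), compute
\[
 g^t=\nabla F(z^t),\qquad\text{where } z^t=x+v^{t-1}+\mu p^t.
\]
In each row \(e\), collect \(p^t\)-mass in decreasing order of \(g^t\) until
exactly \(1/M\) has been collected, taking the last label fractionally. Call the
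collected vector \(q^t\le p^t\), and let \(\theta_e^t\) be the derivative of the
last label taken. Update
\[
 v^t=v^{t-1}+\mu q^t,\qquad p^{t+1}=\frac{p^t+\ell q^t}{1+\mu}.
\]
The rows of \(p^{t+1}\) are distributions because \(\ell/M=\mu\). In one more round,
choose \(x'\) as the best of \(x+v^M,\ x+\mu p^1,\ldots,x+\mu p^M\). Write
\(\Gamma=F(x')-F(x)\).

Diminishing returns give \(F(z^t)\le F(x)+2\Gamma\). Since \(x+v^t\le z^t\),
inequality~\eqref{eq:gain} also gives
\begin{equation}\label{eq:thresholds}
 \Gamma\ge F(x+v^M)-F(x)\ge\mu\sum_t\ip{g^t}{q^t}
 \ge\frac\mu M\sum_{t,e}\theta_e^t.
\end{equation}

Call round \(t\) a \emph{miss} for \(e\) if \(g^t_{e,o(e)}>\theta_e^t\). In a miss,
the label \(o(e)\) is collected in full, so its probability is multiplied by
\((1+\ell)/(1+\mu)\). In any other round it is multiplied by at least
\(1/(1+\mu)\). This probability starts at \(1/k\) and never exceeds \(1\). As
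\(\ell\ge2\) and \(\ell^\ell\ge k\), the number of misses is at most
\begin{equation}\label{eq:misses}
 \frac{\ln k+M\ln(1+\mu)}{\ln(1+\ell)}
 \le\frac{\ln k+\ell}{\ln(1+\ell)}\le2\ell.
\end{equation}

To bound the cost of a miss, put \(d=(j-2)\mu\) and define
\[
 h_e(z)=\frac1d\int_0^d\bigl(\nabla F(z+so)\bigr)_{e,o(e)}\,ds,
 \qquad A=F(x+do)-F(x).
\]
For \(z=x\) and \(z=z^t\), all points in the integral are fractional assignments.
We have \(\sum_eh_e(x)=A/d\) and
\[
 \sum_eh_e(z^t)=\frac{F(z^t+do)-F(z^t)}d\ge\frac{A-2\Gamma}d.
\]
Outside a miss, \(\theta_e^t\ge g^t_{e,o(e)}\ge h_e(z^t)\). In a miss,
\(\theta_e^t\ge0\ge h_e(z^t)-h_e(x)\). Combining these bounds
with~\eqref{eq:thresholds} and~\eqref{eq:misses} yields
\[
 \Gamma\ge\frac\mu M\cdot\frac{M(A-2\Gamma)-2\ell A}d
 =\frac{(1-2\mu)A-2\Gamma}{j-2}.
\]
Thus \(j\Gamma\ge(1-2\mu)A\). By concavity, \(A\ge(1-2/j)(W(x)-F(x))\), and
\(\mu\le1/j\) completes the proof.
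\end{proof}

Start at \(x=0\) and apply the lemma for \(j=N,N-1,\ldots,9\). Put
\(c_j=1/2-4/j\). In the step with index \(j\), write \(J=W(x)-F(x)\ge0\).
Monotonicity and concavity give \(W(x')\ge F(x+(j-1)\mu o)\ge W(x)-J/j\). Also
\[
 (1-c_{j-1})\Bigl(1-\frac4j\Bigr)=\frac{j^2+3j-28}{2(j^2-j)}\ge\frac12.
\]
Since \(0\le c_{j-1}\le1\), it follows that
\begin{align*}
 (1-c_{j-1})F(x')+c_{j-1}W(x')
 &\ge F(x)+\frac{(j-1)c_{j-1}+1/2}j\,J\\
 &=(1-c_j)F(x)+c_jW(x).
\end{align*}
This potential starts at a value of at least \(c_N\OPT\). Since \(c_8=0\), it ends
at the value of the final point. We obtain ratio \(1/2-4/N\) in \(O(\ell N^2)\)
rounds.

\paragraph{Approaching the threshold.}
To go beyond \(1/2\), we use the label rule of~\cite{ity}. For
\(g\in\R_{\ge0}^k\), let \(p\) be the distribution with \(p_i\) proportional to
\(g_i^{k-1}\), or any distribution if \(g=0\). Summing the inequalities
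\(g_ig_j^{k-1}\le\frac1kg_i^k+\frac{k-1}kg_j^k\) over \(j\ne i\) gives
\begin{equation}\label{eq:rule}
 (1-p_i)g_i\le\Bigl(1-\frac1k\Bigr)\ip gp\qquad(i\in[k]).
\end{equation}
Let every coordinate of \(x^0\) equal \(\varepsilon/k\). Put
\(R=\lceil k/\varepsilon\rceil\) and \(\mu=(1-\varepsilon)/R\). For \(0\le t<R\),
compute \(g^t=\nabla F(x^t)\), apply the rule to each row to obtain \(p^t\), and set
\(x^{t+1}=x^t+\mu p^t\).

The point defining \(W(x^{t+1})\) arises from the one defining \(W(x^t)\) by
removing \(\mu(1-p^t_{e,o(e)})\) from each coordinate \((e,o(e))\) and then
increasing other coordinates. The intermediate point dominates \(x^t\).
Hence~\eqref{eq:gain} and~\eqref{eq:rule} give
\begin{align*}
 W(x^t)-W(x^{t+1})&\le(1-1/k)\,\mu\ip{g^t}{p^t},\\
 \mu\ip{g^t}{p^t}&\le F(x^{t+1})-F(x^t)
 +\mu\bigl(\|g^t\|_1-\|g^{t+1}\|_1\bigr).
\end{align*}
By~\eqref{eq:gain} again,
\(\mu\|g^0\|_1\le(\varepsilon/k)\|g^0\|_1\le F(x^0)\). Sum over \(t\), and use
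\(W(x^0)\ge(1-\varepsilon)\OPT\) and \(W(x^R)=F(x^R)\). The result is
\[
 F(x^R)\ge\frac k{2k-1}(1-\varepsilon)\OPT
 \ge\Bigl(\frac k{2k-1}-\frac{2\varepsilon}3\Bigr)\OPT.
\]
This proves the bound \(O(k/\varepsilon)\) in Theorem~\ref{thm:upper}(b), and also
the bound \(O(\ell/\varepsilon^2)\) when \(k<1/\varepsilon\). If
\(k\ge1/\varepsilon\), then \(k/(2k-1)\le1/2+\varepsilon/2\), so the preceding
algorithm with \(N=\lceil16/\varepsilon\rceil\) suffices. \qed

\end{document}
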